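# Sharp Asymptotic Limits of Guaranteed Performance for Attitude Filters on SO(3) with Constant Gyro Bias and White Vector Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees available for attitude filters with prescribed performance assume exact vector measurements. This paper allows white noise in these measurements and determines the narrowest error envelope that can then be guaranteed at large times. The gyroscope has an unknown constant bias and no noise. At least two non-collinear directions are measured without bias. The angular velocity is bounded and does not depend on the noise, but is otherwise arbitrary. Under these assumptions the critical envelope for the normalized Euclidean distance is $C_*t^{-1/3}\log\log t$, where $C_*$ is given exactly by a variational formula. A finite-dimensional recursive filter on $\mathbb{SO}(3)$ eventually stays below every larger multiple of this envelope, almost surely and from every initial attitude. For every smaller multiple, every causal estimator fails almost surely along some motion. The same filter attains the sharp envelope for the bias error. With a short enough update step, it also respects any exponential performance function with a positive floor that contains the initial error. This holds on the whole time axis, with a failure probability exponentially small in the inverse noise intensity.

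**Index Terms.** Attitude estimation, prescribed performance, gyro bias, measurement noise, law of the iterated logarithm, SO(3).

## I. Introduction

The orientation of a vehicle is commonly inferred from a rate gyroscope and body-frame observations of known directions. Algebraic methods such as the singular value decomposition (SVD) [3] use the directions alone. Kalman-type filters [4] also use the gyroscope, but rely on linearization. Nonlinear filters converge almost globally [5] or globally [6], [7] when the measurements are exact, and recent designs work with scalar measurements [8]. For noisy directions and known angular velocity, a Cramér–Rao bound is given in [9].

Prescribed performance [10] asks for more than convergence: the error must remain below a function chosen in advance. Hashim, Brown and McIsaac [1, Theorems 1 and 2] obtained this property on $\mathbb{SO}(3)$, together with asymptotic convergence, for an unknown constant gyro bias and almost every initial attitude. Their envelope decays exponentially to a positive floor. Hashim [2] added gyro noise. Both papers include vector noise in the model and in the simulations, but set it to zero in the proofs. High-probability tubes for general observers on finite horizons appear in [11]. It appears not to be known which envelopes can be guaranteed for all time when the vectors are noisy.

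This paper keeps the gyro model of the theorems in [1] and restores the vector noise. For bounded motions that do not depend on the noise, the contributions are the following.

1. A filter is constructed that keeps the true error inside the prescribed envelope for all time with high probability. The envelope may shrink to zero, and half-turn initial errors are allowed (Theorem 1).
2. The filter attains envelopes of order $t^{-1/3}\log\log t$ for the attitude error and $t^{-1}\log\log t$ for the squared bias error (Theorem 1).
3. No causal estimator improves either envelope by any constant factor (Theorem 2).

The exponent $1/3$ has an informal explanation. A spinning body averages out the bias across its spin axis, so after time $t$ this component is known only to order $t^{-1/2}$. If the body then stops for a time $\tau$, the squared attitude uncertainty is of order $\tau^2/(t+\tau^3)$. Its peak is of order $t^{-1/3}$.

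Several tools are borrowed. Linearizing around a globally convergent auxiliary estimate follows [12], and projection in the least-squares metric is classical [13]. Lemma 2 uses the stitching and covering arguments of [14], [15] with the determinant epochs of [16]. The lower bound adapts the reduction to a sequence of tests due to Duchi and Haque [17]. Representing a constant rate error by a space curve [18], and cancelling it with commutators [19], are ideas from quantum control.

Section II fixes notation and Section III formulates the problem. Section IV presents the filter and its analysis. Section V proves the converse, Section VI gives examples, and Section VII concludes.

## II. Math Notation

The Euclidean and spectral norms are written $|\cdot|$, and $|x|_A^2=x^\top Ax$. The smallest eigenvalue of $A$ is $\underline\lambda(A)$, and $[x]_\times y=x\times y$. Let $d(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1^\top R_2$. The normalized Euclidean distance is
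$$\|R\|_I=\tfrac14\mathrm{Tr}\{\mathbf I-R\}=\sin^2\big(d(R,\mathbf I)/2\big).$$
The metric $d$ is bi-invariant, a curve $R(t)$ has speed $|\dot R|$, and balls of radius less than $\pi/2$ are geodesically convex. Also,
$$|R_1-R_2|\le d(R_1,R_2),\qquad d(\exp[x]_\times,\exp[y]_\times)\le|x-y|.$$
Finally, $\mathcal L(t)=\log\log(t+e^e)\ge1$.

## III. Problem Formulation with Prescribed Performance

### A. Kinematics and Noisy Measurements

Let $r_1,\dots,r_m$ be known inertial unit vectors, not all collinear. The model is
$$\dot R=R[\Omega]_\times,\qquad \Omega_m=\Omega+b,\qquad dy_i=v_i\,dt+\sigma s_i^{-1/2}dB_i,\qquad v_i=R^\top r_i. \tag{1}$$
The $B_i$ are independent standard Brownian motions in $\mathbb R^3$ with filtration $\mathcal F_t$, and $y_i(0)=0$. The weights $s_i>0$ and the noise level $\sigma\ge0$ are known. The theorems of [1] concern $\sigma=0$. The matrix
$$H=\sum_i s_i(\mathbf I-r_ir_i^\top)$$
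has eigenvalues $0<\lambda_1\le\lambda_2\le\lambda_3$.

Fix $\bar\Omega,\bar b>0$. A *motion* is a deterministic triple $(R(0),\Omega(\cdot),b)$ with $\Omega$ measurable, $|\Omega(t)|\le\bar\Omega$ and $|b|\le\bar b$. Random motions independent of the noise are covered by conditioning.

### B. Estimator Structure and Errors

An *estimator* is any pair $(\hat R(t),\hat b(t))\in\mathbb{SO}(3)\times\mathbb R^3$ that is a measurable function of the measurements on $[0,t]$. Its errors are $\tilde R=R^\top\hat R$ and $\tilde b=b-\hat b$. The proposed filter has the usual form
$$\dot{\hat R}=\hat R[\Omega_m-\hat b-W]_\times, \tag{2}$$
with arbitrary $\hat R(0)$. Its correction is updated with a step $h>0$.

### C. Prescribed Performance and the Critical Envelopes

A *prescribed performance function* (PPF) is a continuous map $\xi:[0,\infty)\to(0,\infty)$. It is *respected* if $\|\tilde R(t)\|_I<\xi(t)$ for all $t\ge0$. The choice in [1], [2] is $(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty$ with $\xi_\infty>0$.

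The sensor geometry enters through a problem on space curves with Lipschitz velocity:
$$F(L)=\inf\Big\{\int_0^L|\gamma|_H^2\,dt:\ \gamma:[0,L]\to\mathbb R^3,\ |\dot\gamma|=1,\ |\ddot\gamma|\le1\Big\}.$$

**Lemma 1.** *The limit $\kappa=\lim_{L\to\infty}F(L)/L$ exists, equals $\sup_LF(L)/L$, and satisfies $\lambda_1\le\kappa\le(\lambda_1+\lambda_2)/2$.*

**Proof.** See Appendix A.

Define the critical envelopes
$$\xi_*(t)=\sigma^2\Big(\frac{\bar\Omega^2}{6\kappa\lambda_1^2\,t}\Big)^{1/3}\mathcal L(t),\qquad \xi_b(t)=\frac{2\sigma^2\bar\Omega^2}{\kappa\,t}\mathcal L(t). \tag{3}$$
For the initial transient, let $\theta_0\in[0,\pi]$ bound $d(\hat R(0),R(0))$. The condition on the step is
$$\sin^2\big(\tfrac12\min\{\pi,\theta_0+2h\bar b\}\big)<\min_{0\le t\le3h}\xi(t). \tag{4}$$
It holds for all small $h$ whenever $\sin^2(\theta_0/2)<\xi(0)$.

## IV. Nonlinear Filter on SO(3) with Optimal Prescribed Performance

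Time is measured in units of $h$. This replaces $(t,\bar\Omega,\bar b,\sigma^2)$ by $(t/h,h\bar\Omega,h\bar b,\sigma^2/h)$ and leaves the assertions below unchanged, since $\mathcal L(t/h)\sim\mathcal L(t)$. Thus $h=1$, and $n$ denotes an integer time. Put
$$T_0=1,\qquad T_{k+1}=T_k+\lceil T_k^{0.35}\rceil,$$
so that $T_1=2$ and $T_2=4$. Stochastic integrals are Itô integrals. Ties are broken by a fixed measurable rule.

### A. Coarse Estimates

Let $\dot\Phi=\Phi[\Omega_m]_\times$ with $\Phi(0)=\mathbf I$. On $[j,j+1]$ set $\Psi_i(t)=-\int_j^t\Phi[dy_i]_\times$ and $\bar\Psi_i=\int\Psi_i\,dt$. With all integrals taken over $[j,j+1]$, define
$$\begin{aligned}A_j&=\sum_is_i\Big(\int\Psi_i^\top\Psi_i\,dt-\bar\Psi_i^\top\bar\Psi_i\Big)-\frac{m\sigma^2}{3}\mathbf I,\\ g_j&=\sum_is_i\Big(\int\Psi_i^\top\Phi\,dy_i-\bar\Psi_i^\top\int\Phi\,dy_i\Big).\end{aligned} \tag{5}$$
The coarse bias is $b_n^c=(\sum_{j<n}A_j)^{-1}\sum_{j<n}g_j$ if $\sum_{j<n}A_j\succ\sigma\mathbf I$, and $b_n^c=0$ otherwise.

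For $k\ge1$, solve $\dot\Phi_k=\Phi_k[\Omega_m-b^c_{T_{k-1}}]_\times$ from $\Phi_k(T_{k-1})=\mathbf I$. The coarse attitude is obtained by SVD [3]:
$$\bar v_i=\frac{\Phi_k(T_k)^\top}{T_k-T_{k-1}}\int_{T_{k-1}}^{T_k}\Phi_k\,dy_i,\qquad R_k^c\in\arg\min_{Q\in\mathbb{SO}(3)}\sum_is_i|Q^\top r_i-\bar v_i|^2. \tag{6}$$

### B. Refined Estimates and Correction

*Window $k$* is the interval $[T_k,T_{k+2}]$, for $k\ge1$. Odd and even windows form two separate recursions, started with $J_k=\mathbf I$ and $\beta_k=b^c_{T_k}$ for $k=1,2$. At time $T_k$ compute
$$p_k=\arg\min\big\{|p-\beta_k|_{J_k}:\ |p-b^c_{T_k}|\le T_k^{-0.45}\big\}. \tag{7}$$
On window $k$ integrate
$$\dot{\bar R}_k=\bar R_k[\Omega_m-p_k]_\times,\qquad \dot G_k=\bar R_k,\qquad dz_k=\sum_is_i\,r_i\times(\bar R_k\,dy_i), \tag{8}$$
from $\bar R_k=R_k^c$, $G_k=0$ and $z_k=0$. Let $G_k^t(s)$ be $G_k(s)$ minus its mean over $[T_k,t]$. Define
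$$\begin{aligned}S_k(t)&=\int_{T_k}^t(G_k^t)^\top HG_k^t\,ds,\qquad J(t)=J_k+S_k(t),\\ \beta(t)&=J(t)^{-1}\Big(J_k\beta_k+S_k(t)p_k+\int_{T_k}^t(G_k^t)^\top dz_k\Big),\\ \hat\eta(t)&=\frac{H^{-1}z_k(t)}{t-T_k}+G_k^t(t)(\beta(t)-p_k).\end{aligned} \tag{9}$$
At the end of the window set $J_{k+2}=J(T_{k+2})$ and $\beta_{k+2}=\beta(T_{k+2})$.

For $T_{k+1}<n\le T_{k+2}$, window $k$ supplies
$$R_y(n)=\exp(-[\hat\eta(n)]_\times)\bar R_k(n),\qquad b_y(n)=\beta(n).$$
For $n=2,3,4$ use $R_y(n)=\bar R_1(n)$ and $b_y(n)=p_1$. In (2), take $\hat b=W=0$ on $[0,2)$. On $[n,n+1)$ with $n\ge2$, take
$$\hat b=b_y(n),\qquad W=-\hat R^\top w_n,\qquad \exp[w_n]_\times=R_y(n)\hat R(n)^\top,\quad |w_n|\le\pi. \tag{10}$$
Expanding the means in (9) leaves only running integrals. The filter therefore has a state of fixed finite dimension.

### C. Performance Analysis

**Theorem 1.** *Consider the model (1) and the filter (2), (5)–(10) with any step $h>0$.*

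*(i) Let $\sigma,\epsilon,\alpha>0$. There is a deterministic $T$ such that, for every motion and every $\hat R(0)$, with probability at least $1-\alpha$,*
$$\|\tilde R(t)\|_I<(1+\epsilon)\xi_*(t)\quad\text{and}\quad|\tilde b(t)|^2<(1+\epsilon)\xi_b(t)\qquad\text{for all }t\ge T.$$

*(ii) Let $\xi$ be a PPF satisfying (4) and $\liminf_{t\to\infty}t^{1/3}\xi(t)/\mathcal L(t)>0$. There are $C,c>0$ such that, for every $\sigma>0$, every motion and every initial error of angle at most $\theta_0$,*
$$\mathbb P\{\xi\text{ is respected}\}\ge1-Ce^{-c/\sigma^2}.$$

*(iii) If $\sigma=0$, then $\tilde R=\mathbf I$ and $\tilde b=0$ for $t\ge3h$, and every PPF satisfying (4) is respected.*

Part (ii) covers the envelopes of [1], [2] as well as envelopes without a floor. Part (i) implies almost sure convergence at every noise level.

Three lemmas are needed. They are proved in Appendices B–D. Constants $C,c$ may change from line to line and never depend on the particular motion.

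**Lemma 2.** *Let $M_n\in\mathbb R^3$ be a martingale started at zero with conditionally Gaussian increments, and let $\langle M\rangle_n$ be the sum of their conditional covariances. Let $K_n$ be deterministic and nondecreasing, with $\mathbf I\preceq K_n\preceq C_0n^3\mathbf I$. For $q>1$ and $z\ge0$, with probability at least $1-C(q,C_0)e^{-z}$,*
$$|M_n|^2_{K_n^{-1}}\le2q^4(\mathcal L(n)+z)\quad\text{for all }n\text{ with }\langle M\rangle_n\preceq K_n.$$

The noise in $z_k$ is $\sigma N_k$, where $N_k(t)=\sum_i\sqrt{s_i}\int_{T_k}^tr_i\times(\bar R_k\,dB_i)$. By Lévy's characterization, $N_k$ is a Brownian motion with covariance $H$, independent of $\mathcal F_{T_k}$.

**Lemma 3.** *Let $Z$ be the smallest number such that, for all $n,k\ge1$,*
$$|b_n^c-b|\le Zn^{-0.46},\qquad d(R_k^c,R(T_k))\le ZT_k^{-0.1},\qquad \frac{\sigma|N_k(n)|}{n-T_k}\le Zn^{-0.17},$$
*where the last bound is required only for $T_{k+1}<n\le T_{k+2}$. Uniformly over motions:*

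*(a) for fixed $\sigma$, $\mathbb P\{Z>z\}\to0$ as $z\to\infty$;*

*(b) for fixed $z>0$, $\mathbb P\{Z>z\}\le Ce^{-c/\sigma^2}$;*

*(c) $Z=0$ if $\sigma=0$.*

Let $S_k^0(t)$ be defined like $S_k(t)$, with the true $R$ in place of $\bar R_k$. It is deterministic. Put
$$\delta_k=d(R_k^c,R(T_k))+(T_{k+2}-T_k)|b-p_k|.$$

**Lemma 4.** *For $T_k<t\le T_{k+2}$,*
$$(1+C\delta_k)^{-2}S_k^0(t)\preceq S_k(t)\preceq(1+C\delta_k)^2S_k^0(t). \tag{11}$$
*Moreover, there are a vector $a$ and a function $\chi$ such that, on $[T_k,t]$,*
$$dz_k=H\big(a+G_k^t(s)(b-p_k)+\chi(s)\big)ds+\sigma\,dN_k, \tag{12}$$
$$\int_{T_k}^t|\chi|_H^2\,ds\le C\delta_k^2|b-p_k|^2_{S_k(t)},\qquad \sup|\chi|\le C\delta_k^2.$$
*Finally, $\bar R_k(t)R(t)^\top=\exp[\eta]_\times$ with $|\eta-a-G_k^t(t)(b-p_k)|\le C\delta_k^2$.*

**Proof of Theorem 1.** Consider one of the two recursions, with first window $k_0\in\{1,2\}$. Sums over $j$ run through its windows up to the current window $k$. Write $S_j=S_j(T_{j+2})$, and define
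$$K(t)=\mathbf I+\sum_jS_j^0(t_j),\qquad M(t)=\sum_j\int_{T_j}^{t_j}(G_j^{t_j})^\top dN_j,\qquad t_j=\min\{t,T_{j+2}\}.$$
Let $\psi(t)=|M(t)|_{J(t)^{-1}}$. Let $\zeta$ be the larger of $Z$ and $\sup_n\sigma\psi(n)/\sqrt{\mathcal L(n)}$, where the supremum covers both recursions. Fix $z\ge1$. In Steps 1–4, constants and $o(1)$ terms are deterministic, may depend on $z$, and do not depend on $\sigma$.

*Step 1: Information.* For a unit vector $u$, any primitive of $R(s)u$ has unit speed and acceleration at most $\bar\Omega$. By rescaling, a complete window of length $L$ contributes at least $\bar\Omega^{-3}F(\bar\Omega L)$ to $u^\top Ku$. The window lengths tend to infinity and are $o(t)$. Lemma 1 therefore gives
$$(\kappa\bar\Omega^{-2}-o(1))\,t\,\mathbf I\preceq K(t)\preceq Ct^3\mathbf I. \tag{13}$$
On $\{Z\le z\}$, (7) gives $\delta_k\le CT_k^{-0.1}$. Any fixed number of initial windows contributes a bounded amount to $J$ and $K$. Hence (11) and (13) imply, on this event,
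$$C^{-1}K\preceq J\preceq CK,\qquad (1-o(1))K\preceq J\preceq(1+o(1))K,\qquad J(t)\succeq ct\,\mathbf I. \tag{14}$$

*Step 2: Noise.* The motion is deterministic, so the whole path $G_k$ is $\mathcal F_{T_k}$-measurable. Given $\mathcal F_{T_k}$, the process $X(t)=M(t)-M(T_k)$ is thus centered Gaussian on window $k$. For $s\le t$, the difference $G_k^t-G_k^s$ is constant and $G_k^s$ has mean zero on $[T_k,s]$. Therefore
$$\mathbb E[X(s)X(t)^\top\mid\mathcal F_{T_k}]=S_k(s).$$
So $X$ has conditionally independent increments and $S_k$ is nondecreasing. The same calculation shows that $S_k^0$, and hence $K$, is nondecreasing.

For $T_k\le n<T_{k+2}$, use the filtration generated by $\mathcal F_{T_k}$ and the values of $M$ at integer times up to $n$. Then $M(n)$ satisfies the hypotheses of Lemma 2, with $\langle M\rangle_n=J(n)-\mathbf I$.

*Step 3: Linearization error.* Work on $\{\zeta\le z\}$. Substituting (12) into (9) and summing over windows gives
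$$J(t)(\beta(t)-b)=(\beta_{k_0}-b)+\sum_j\int_{T_j}^{t_j}(G_j^{t_j})^\top H\chi_j\,ds+\sigma M(t).$$
Since $J(t)=\mathbf I+\sum_jS_j(t_j)$, the Cauchy–Schwarz inequality yields
$$|\beta(t)-b|_{J(t)}\le\sigma\psi(t)+D_k^{1/2},\qquad D_k=|\beta_{k_0}-b|^2+C\sum_j\delta_j^2|b-p_j|_{S_j}^2. \tag{15}$$
Set $D_{k_0-2}=|\beta_{k_0}-b|^2$, which is at most $\zeta^2$.

Suppose $b$ lies in the ball in (7). Projection onto a convex set gives $|b-p_k|_{J_k}\le|b-\beta_k|_{J_k}$. Let $\mu_k$ be the largest eigenvalue of $J_k^{-1}S_k$. Applying (15) at the end of the preceding window gives
$$D_k\le D_{k-2}+CT_k^{-0.2}\mu_k\big(\zeta^2\mathcal L(T_k)+D_{k-2}\big). \tag{16}$$
Now $S_k\preceq CT_k^{1.05}\mathbf I$, so $\mu_k\le CT_k^{0.05}$ by (14). Consequently
$$\mu_k\le(1+\mu_k)\log(1+\mu_k)\le CT_k^{0.05}\log\frac{\det J_{k+2}}{\det J_k}.$$
The logarithms telescope. By (13) and (14), the sum of $T_k^{-0.2}\mu_k$ over $2^i\le T_k<2^{i+1}$ is at most $C(i+1)2^{-0.15i}$. Hence
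$$\sum_kT_k^{-0.2}\mu_k\mathcal L(T_k)\le C.$$

If $Z\le1$, every ball in (7) contains $b$. If $1<Z\le z$, this is true once $T_k\ge z^{100}$, and the earlier windows contribute at most $C\le C\zeta^2$ to $D_k$. In both cases the discrete Gronwall inequality applied to (16) gives $D_k\le C\zeta^2$. Thus
$$|\beta(n)-b|_{J(n)}\le\sigma\psi(n)+C\zeta. \tag{17}$$
It also follows that $\delta_k\le C\zeta T_k^{-0.1}$. For $Z>1$ this is contained in Step 1. For $Z\le1$, the projection inequality, (14) and (17) give $|b-p_k|\le C\zeta\sqrt{\mathcal L(T_k)/T_k}$, which suffices.

*Step 4: From bias to attitude.* Let $T_{k+1}<n\le T_{k+2}$. By Lemma 4,
$$\Big|\hat\eta(n)-\eta-G_k^n(n)(\beta(n)-b)-\frac{\sigma H^{-1}N_k(n)}{n-T_k}\Big|\le C\delta_k^2.$$
For a unit vector $u$ put $\rho=|G_k^n(n)u|$, so that $\rho\le n-T_k$. The curve $G_k^n(s)u$ has unit speed. Its last $\rho$ time units therefore contribute at least $\lambda_1\rho^3/3$ to $u^\top S_k(n)u$. Hence
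$$\frac{|G_k^n(n)u|^2}{u^\top J(n)u}\le\max_{\rho\ge0}\frac{\rho^2}{\underline\lambda(J_k)+\lambda_1\rho^3/3}=\Big(\frac4{3\lambda_1^2\,\underline\lambda(J_k)}\Big)^{1/3}.$$
Since $d(R_y,R)\le|\hat\eta-\eta|$, (17) gives, on $\{\zeta\le z\}$,
$$\begin{aligned}d(R_y(n),R(n))&\le\Big(\frac4{3\lambda_1^2\,\underline\lambda(J_k)}\Big)^{1/6}(\sigma\psi(n)+C\zeta)+C\zeta n^{-0.17},\\ |b_y(n)-b|&\le\underline\lambda(J_k)^{-1/2}(\sigma\psi(n)+C\zeta).\end{aligned} \tag{18}$$
For $n=2,3,4$, both errors are at most $C\zeta$ by the definition of $Z$.

*Step 5: The continuous output.* Denote the left sides of (18) by $f_n$ and $f'_n$, and let $\theta=d(\hat R,R)$. On $[n,n+1]$, (10) gives
$$\hat R(t)=\exp((t-n)[w_n]_\times)\hat R(n)\,\Theta(t),\qquad \dot\Theta=\Theta[\Omega_m-b_y(n)]_\times,\quad\Theta(n)=\mathbf I.$$
The factor in front of $\Theta$ traces a shortest geodesic from $\hat R(n)$ to $R_y(n)$. Also, $d(R(n)\Theta(t),R(t))\le f'_n$. Thus $\theta(n+1)\le f_n+f'_n$. By convexity, for $n\ge3$ and $t\in[n,n+1]$,
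$$\theta(t)\le\max\{f_{n-1}+f'_{n-1},f_n\}+f'_n, \tag{19}$$
provided that the maximum is less than $\pi/2$. On $[0,3]$ the triangle inequality gives
$$\theta(t)\le\theta(0)+2\bar b+2f_2+f'_2. \tag{20}$$

*Step 6: Conclusion.* For (i), use Lemma 3(a) to choose $z$ with $\mathbb P\{Z>z\}\le\alpha/2$. Fix $q>1$. Apply Lemma 2 to both recursions, once with $K_n=CK(n)$ and once with $K_n=qK(n)$. By (14), there is an event of probability at least $1-\alpha$ on which $\zeta$ is bounded by a deterministic constant and
$$\psi(n)^2\le(2q^5+o(1))\mathcal L(n).$$
Use Steps 1–4 with that constant as $z$. Then $\underline\lambda(J_k)\ge(\kappa\bar\Omega^{-2}-o(1))n$. Because $0.17>1/6$, (18) and (19) give
$$\theta(t)^2/4\le(q^5+o(1))\xi_*(t),\qquad|\tilde b(t)|^2\le(q^5+o(1))\xi_b(t).$$
The $o(1)$ terms are deterministic and uniform over motions. Taking $q^5<1+\epsilon$ proves (i).

For (ii), take $z=1$. For small $\zeta$, (18) and (19) give $\|\tilde R(t)\|_I\le C\zeta^2t^{-1/3}\mathcal L(t)$ for $t\ge3$. By the hypothesis on $\xi$, (4) and (20), there is $\zeta_0\in(0,1]$, independent of $\sigma$, such that $\xi$ is respected whenever $\zeta\le\zeta_0$. Apply Lemma 3(b), and apply Lemma 2 with $K_n=CK(n)$ and deviation parameter $c\zeta_0^2/\sigma^2-1$. For small $\sigma$ they give $\mathbb P\{\zeta>\zeta_0\}\le Ce^{-c/\sigma^2}$. Enlarging $C$ covers the remaining $\sigma$.

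For (iii), $\zeta=0$, and (18)–(20) give the claim. ∎

**Remark 1 (Design parameters).** The filter does not use $\bar\Omega$, $\bar b$, $\kappa$, $\epsilon$ or $\alpha$. The PPF enters only through the choice of $h$ in (4). Unlike the design in [1], this choice in general needs a bound on the bias. If $\xi(0)>1$, as in the simulations of [1], it suffices that $\xi>1$ on $[0,3h]$. Then no prior bound is needed and every initial attitude is covered.

## V. Limits of Prescribed Performance

**Theorem 2.** *Consider (1) with $\sigma>0$, and let $0<\varrho<1$. For every estimator there is a motion for which, almost surely, $\|\tilde R(t)\|_I>\varrho\,\xi_*(t)$ at arbitrarily large times. There is also a motion for which, almost surely, $|\tilde b(t)|^2>\varrho\,\xi_b(t)$ at arbitrarily large times. Both motions can be chosen with $R(0)=\mathbf I$.*

Together, the theorems identify $\xi_*$ as the threshold. For any $\epsilon,\alpha>0$, some PPF that equals $(1+\epsilon)\xi_*$ at large times is respected with probability at least $1-\alpha$ for every motion: let it exceed one up to the time $T$ of Theorem 1(i). No estimator respects a PPF that is eventually below $(1-\epsilon)\xi_*$ with positive probability for every motion.

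**Proof.** Fix a small $\epsilon>0$ and a unit eigenvector $u$ of $H$ for $\lambda_1$.

*Step 1: A nearly optimal loop.* There are $\omega_0<\bar\Omega$ and a unit-speed curve $\Gamma$ with $|\ddot\Gamma|\le\omega_0$ that has two properties. It leaves the origin with velocity $u$ and returns there with velocity $-u$. The time average $\kappa'$ of $|\Gamma|_H^2$ is at most $(1+\epsilon)\kappa/\bar\Omega^2$.

To construct it, take a curve admissible for $F(L)$ with cost at most $\kappa L+1$. For small $\epsilon'$ and large $L$, its first and last $\epsilon'L$ time units each contain a point with $|\gamma|^2\le C/\epsilon'$. Cut the curve at these points. Join the ends to the origin, with the required velocities, by unit circular arcs and segments whose total length is bounded independently of $L$. This is possible because one arc makes the two velocities parallel, after which the problem is planar [20]. The resulting average is at most
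$$\frac{\kappa L+C(\epsilon')}{(1-2\epsilon')L}.$$
Take $L$ large and dilate by $1/\omega_0$, with $\omega_0$ close to $\bar\Omega$.

*Step 2: Cancelling nonlinear drift.* For a curve $\gamma$ and $x\in\mathbb R$, its *development* is the solution of $\dot U=-xU[\dot\gamma]_\times$ started at $\mathbf I$. Let $U_\gamma(x)$ be the terminal value, which is analytic in $x$. Concatenating curves multiplies these values, and reversing a curve inverts its value. For a closed curve, $U_\gamma(x)=\mathbf I+O(x^2)$.

Let $\Lambda$ traverse $\Gamma$, then $-\Gamma$, then $\Gamma$ backwards, then $-\Gamma$ backwards. The velocities match at the joints. The loop $\Lambda$ begins and ends with velocity $u$, and its average cost is $\kappa'$. Since $U_\Lambda$ is a group commutator of two matrices of the form $\mathbf I+O(x^2)$,
$$U_\Lambda(x)=\mathbf I+O(x^4),\qquad \partial_xU_\Lambda(x)=O(|x|^3). \tag{21}$$

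Build an infinite curve $\gamma$ in stages $k\ge k_0$, where $k_0$ will be large. Stage $k$ starts at time $a_k$, with $a_{k_0}=0$. It consists of:

1. $(k!)^2$ laps of $\Lambda$, of total duration $P_k$;
2. a segment along $u$ of length $\tau_k=(6\kappa'P_k/\lambda_1)^{1/3}$, ending at time $t_k$;
3. a translate of $\Gamma$, the same segment backwards, and $-\Gamma$.

Then $t_k\sim P_k$ and $\mathcal L(t_k)\sim\log k$. Define
$$I_k=\int_{a_k}^{t_k}|\gamma|_H^2\,dt=\kappa'P_k+\frac{\lambda_1\tau_k^3}{3},\qquad q_k=\Big(\frac{2(1-\epsilon)\sigma^2\log k}{I_k}\Big)^{1/2}.$$
Note that $\sum_{j>k}q_j=o(q_k)$, $\tau_kq_k\to0$ and $P_kq_k^3\to0$.

Let $V_k(x;t)$ be the development of $\gamma$ on $[a_k,t]$, for $|x|\le2q_k$. Apply (21) to the complete laps, a first-order expansion to an incomplete lap, and the explicit exponential to the segment. This gives, uniformly in $x$,
$$\big|\partial_xV_k(x;t)+[\gamma(t)]_\times\big|\le o(1)(1+|\gamma(t)|),\qquad a_k\le t\le t_k. \tag{22}$$
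With $X=\exp(-x\tau_k[u]_\times)$, the complete stage has terminal value
$$V_k(x)=U_\Lambda^{(k!)^2}\big(\mathbf I+X(U_\Gamma-\mathbf I)X^{-1}\big)U_{-\Gamma}.$$
Therefore $|\partial_xV_k(x)|\le\nu_k:=C(P_kq_k^3+\tau_kq_k^2+q_k)$. The sum $\nu=\sum_{k\ge k_0}\nu_k$ tends to zero as $k_0\to\infty$.

The derivative $\partial_xV_k(x;t)$ is bounded during the laps. It is $O(1+\tau_k)$ during the remaining $O(1+\tau_k)$ time units. Hence
$$\int_{a_k}^{a_{k+1}}\big(1+\sup_x|\partial_xV_k(x;t)|\big)^2dt\le CP_k. \tag{23}$$
None of these constants depends on $k_0$.

*Step 3: A family of motions.* Solve $\dot R^0=[\dot\gamma\times\ddot\gamma]_\times R^0$ with $R^0(0)=\mathbf I$. Then $R^0u=\dot\gamma$, and the body rate $\Omega^0$ of $R^0$ satisfies $|\Omega^0|\le\omega_0$. Let $e_k$ be independent fair signs, independent of the noise. Put
$$x_k=\sum_{j\ge k}e_jq_j,\qquad b=x_{k_0}u,\qquad \Omega=\Omega^0-x_ku\ \text{ on stage }k,\qquad R(0)=\mathbf I.$$
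For large $k_0$ one has $\sum_{j\ge k}q_j\le2q_k\le\min\{1,\bar b,\bar\Omega-\omega_0\}$. So every sign sequence gives a motion.

On stage $k$ the gyro reads $\Omega^0+(x_{k_0}-x_k)u$. Up to time $a_{k+1}$ it therefore depends only on the signs with index below $k$. Differentiating $E=R(R^0)^\top$ gives $\dot E=-x_kE[\dot\gamma]_\times$. Thus, on stage $k$,
$$E(t)=V_{k_0}(x_{k_0})\cdots V_{k-1}(x_{k-1})\,V_k(x_k;t). \tag{24}$$

*Step 4: Each sign is hard to decide.* For two motions $R,R'$ with the same gyro signal on an interval, let
$$\Delta^2=\sigma^{-2}\int\sum_is_i|(R-R')^\top r_i|^2dt.$$
By the Cameron–Martin formula, their log-likelihood ratio is Gaussian with mean $\pm\Delta^2/2$ and variance $\Delta^2$. The two error probabilities of any test therefore sum to at least $2\mathbb P\{\mathcal N>\Delta/2\}$, where $\mathcal N$ is standard normal.

Fix all signs except $e_k$, and move $e_kq_k$ continuously from $-q_k$ to $q_k$. Each $x_j$ with $j\le k$ moves at unit speed. On $[0,a_k]$, (23) and (24) give
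$$\Delta^2\le Cq_k^2\sum_{j<k}P_j\le Ck^{-2}\log k. \tag{25}$$
On $[a_k,t_k]$, the product of the factors with index below $k$ in (24) is within $\nu$ of $\mathbf I$ and has derivative at most $\nu$. Use (22), the identity $\sum_is_i|\gamma\times r_i|^2=|\gamma|_H^2$, and the bound $\int_{a_k}^{t_k}(1+|\gamma|)^2dt\le CI_k$. On this interval they give
$$\frac{\Delta^2}{8}\le\frac{q_k^2I_k}{2\sigma^2}(1+C\nu+o(1))^2\le(1-\epsilon/2)\log k, \tag{26}$$
once $k_0$ is large.

Let $\hat e_k$ be any decision based on the earlier signs and the data up to $t_k$. Let $\mathcal G_k$ be generated by the signs up to $e_k$ and the data up to $a_{k+1}$. Then $\{\hat e_k\ne e_k\}\in\mathcal G_k$.

Condition on all signs other than $e_k$ and on the data up to $a_k$. This information contains $\mathcal G_{k-1}$. Let $\mathcal B_k$ be the event that the resulting posterior log-odds of $e_k$ exceed one in absolute value. By (25) and Chebyshev's inequality, $\sum_k\mathbb P(\mathcal B_k)<\infty$. Outside $\mathcal B_k$, both signs have posterior probability at least $1/4$. By (26), the conditional error probability is then at least $\frac12\mathbb P\{\mathcal N>\Delta/2\}$, which exceeds $1/k$ for large $k$. Therefore
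$$\mathbb P\{\hat e_k\ne e_k\mid\mathcal G_{k-1}\}\ge\frac1k-\mathbb P(\mathcal B_k\mid\mathcal G_{k-1}).$$
The sum of the right side diverges almost surely. Lévy's extension of the Borel–Cantelli lemma [21, §12.15] states that adapted events occur infinitely often, almost surely, when their conditional probabilities have infinite sum. Hence $\hat e_k\ne e_k$ infinitely often, almost surely.

*Step 5: Wrong decisions force large errors.* With the earlier signs fixed, write $R(t_k)=\mathcal R(x_k)$. In (24) the last segment contributes $\exp(-x_k\tau_k[u]_\times)$, and the product preceding it has bounded derivative. By bi-invariance,
$$d(\mathcal R(x),\mathcal R(x'))=(\tau_k+O(1))|x-x'|,\qquad |x|,|x'|\le2q_k.$$
Let $\hat e_k$ select whichever of $\mathcal R(\pm q_k)$ is nearer to $\hat R(t_k)$. Since $x_k=e_kq_k+o(q_k)$, a wrong decision implies $d(\hat R(t_k),R(t_k))\ge(1-o(1))\tau_kq_k$. Substituting the definitions gives
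$$\|\tilde R(t_k)\|_I\ge(1-o(1))\frac{(1-\epsilon)\sigma^2\log k}{(6\kappa'\lambda_1^2P_k)^{1/3}}\ge\Big(\frac{1-\epsilon}{(1+\epsilon)^{1/3}}-o(1)\Big)\xi_*(t_k).$$
For small $\epsilon$ this exceeds $\varrho\,\xi_*(t_k)$ at all large $k$. By Fubini's theorem, some deterministic sign sequence makes this happen infinitely often with probability one.

For the bias, repeat Steps 2–4 with $\tau_k=0$. Let $\hat e_k$ select whichever of $(\sum_{j<k}e_jq_j\pm q_k)u$ is nearer to $\hat b(t_k)$. A wrong decision gives
$$|\tilde b(t_k)|^2\ge(1-o(1))q_k^2\ge\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)\xi_b(t_k),$$
and the proof ends in the same way. ∎

**Remark 2 (The remaining sensor errors).** The model of [1] also lists gyro noise and vector biases. Neither can be added to Theorem 1 when $\sigma>0$.

Suppose the gyro carries independent white noise of positive intensity. Let the body repeatedly turn by $\pm\pi/2$ about a fixed axis and back, with independent fair signs. At each turning point the two hypotheses have the same finite $\Delta$, now including the gyro channel. Each decision is thus wrong with conditional probability bounded away from zero. As in Steps 4 and 5, every estimator has a motion with $\limsup\|\tilde R\|_I\ge1/2$ almost surely.

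With unknown constant vector biases, two nearby resting attitudes produce identical measurements. No estimator converges to both.

## VI. Examples

The following values are analytical; no simulations are reported.

For two orthogonal directions with $s_1=s_2=1$, the eigenvalues of $H$ are $1,1,2$. Lemma 1 gives $\kappa=1$, so
$$\xi_*(t)=\sigma^2\Big(\frac{\bar\Omega^2}{6t}\Big)^{1/3}\mathcal L(t),\qquad \xi_b(t)=\frac{2\sigma^2\bar\Omega^2}{t}\mathcal L(t).$$

For the directions $[1,-1,1]^\top/\sqrt3$ and $[0,0,1]^\top$ used in [1], with unit weights, the eigenvalues are $1\mp1/\sqrt3$ and $2$. Lemma 1 places the coefficient of $\sigma^2(\bar\Omega^2/t)^{1/3}\mathcal L(t)$ in $\xi_*$ between $0.97$ and $1.31$.

## VII. Conclusion

Prescribed performance on $\mathbb{SO}(3)$ has been extended to vector measurements in white noise, for a constant gyro bias and bounded motions that do not depend on the noise. The narrowest asymptotic envelopes for attitude and bias are those in (3), including their constants, and one recursive filter attains both. Optimality is in the worst case over motions. The transient constants $T$, $C$ and $c$ have not been optimized, and motions generated by feedback from the noisy measurements are not covered.

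## Appendix A: Proof of Lemma 1

Restricting curves to subintervals shows that $F$ is superadditive. Fekete's lemma gives the limit and identifies it with the supremum. The unit circle in the plane of the first two eigenvectors of $H$ gives the upper bound.

For the lower bound, consider a curve $x$ in any dimension with $|\dot x|^2\ge\lambda>0$ and $|\ddot x|\le A$. Then $g=|x|^2$ satisfies
$$\ddot g\ge2\lambda-2A|x|\ge\lambda-A^2g/\lambda.$$
Integrating against a smooth compactly supported $\varphi$ with values in $[0,1]$ gives
$$\lambda\int\varphi\le\big(A^2/\lambda+\sup|\ddot\varphi|\big)\int|x|^2. \tag{27}$$
Take $\lambda=A=1$, and choose $\varphi$ on $(0,L)$ with $\int\varphi\sim L$ and $\sup|\ddot\varphi|\to0$. This gives $\kappa\ge\lambda_1$. ∎

## Appendix B: Proof of Lemma 2

Let epoch $i\ge0$ consist of the $n$ with $q^i\le\det K_n<q^{i+1}$. If it is nonempty, let $K^{(i)}$ be its first matrix. Within the epoch, the eigenvalues of $(K^{(i)})^{-1}K_n$ are at least one and have product below $q$. So $K^{(i)}\preceq K_n\preceq qK^{(i)}$. The growth bound on $K_n$ gives $\log(i+1)\le\mathcal L(n)+C_1$.

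Choose a finite set $\mathcal U$ of unit vectors with $\max_{u\in\mathcal U}u^\top x\ge|x|/q$ for all $x$. For $u\in\mathcal U$ put $X_n=u^\top(K^{(i)})^{-1/2}M_n$. The maximal inequality for the positive martingale $\exp(\vartheta X_n-\vartheta^2\langle X\rangle_n/2)$, with $\vartheta=x/q$, gives
$$\mathbb P\{\exists n:\ X_n\ge x,\ \langle X\rangle_n\le q\}\le e^{-x^2/(2q)}.$$
Take $x^2=2q(q\log(i+1)+z')$ with $z'\ge0$, and sum over $u$ and $i$. Outside an event of probability $Ce^{-z'}$, every $n$ with $\langle M\rangle_n\preceq K_n$ satisfies
$$|M_n|^2_{K_n^{-1}}\le q^2x^2\le2q^4(\mathcal L(n)+C_1+z').$$
Set $z'=z-C_1$. For $z<C_1$ the claim is trivial after enlarging $C$. ∎

## Appendix C: Proof of Lemma 3

Let $A_j^0,g_j^0,\Psi_i^0$ be the quantities in (5) for $\sigma=0$. Since
$$\frac d{dt}(\Phi v_i)=-\Phi[v_i]_\times b=\dot\Psi_i^0b,$$
one has $g_j^0=A_j^0b$. For a unit vector $u$, stack the curves $\sqrt{s_i}(\Psi_i^0-\bar\Psi_i^0)u$ into one curve $x$. Then $|\dot x|^2=|Ru|_H^2\ge\lambda_1$ and $|\ddot x|\le C$. By (27), $A_j^0\succeq a_0\mathbf I$, with $a_0>0$ independent of $j$ and of the motion.

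For the standard basis $\mathbf e_l$, one has $\sum_l[\mathbf e_l]_\times^\top[\mathbf e_l]_\times=2\mathbf I$ and $\sum_l[\mathbf e_l]_\times^\top\mathbf e_l=0$. By the first identity, each sensor adds $2\sigma^2(\frac12-\frac13)\mathbf I$ to the mean of the sum defining $A_j$. Hence $\mathbb EA_j=A_j^0$. The second identity and the zero mean of Itô integrals give $\mathbb Eg_j=g_j^0$.

Different unit intervals are independent, and all integration kernels are bounded. So each entry of $\sum_{j<n}(A_j-A_j^0)$ and of $\sum_{j<n}(g_j-g_j^0)$ has the form $\sigma X_1+\sigma^2X_2$, where $X_l$ lies in the $l$th Wiener chaos and $\mathbb EX_l^2\le Cn$. Such variables satisfy $\mathbb P\{|X_l|>x(\mathbb EX_l^2)^{1/2}\}\le C\exp(-cx^{2/l})$ [22, Theorem 6.7]. Let $Y$ be the supremum over $n$ of $n^{-0.54}$ times the sum of the norms of these two errors. Then
$$\mathbb P\{Y>z\}\le C\sum_{n\ge1}\exp\big(-c\min\{z,z^2\}\,n^{0.04}/\sigma^2\big),$$
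so $Y$ has properties (a)–(c).

If $Yn^{-0.46}\le a_0/2$ and $a_0n/2>\sigma$, then $|b_n^c-b|\le CYn^{-0.46}$. When $Y$ and $\sigma$ are small, this covers every $n$. For fixed $\sigma>0$ and bounded $Y$, it covers all but a bounded set of $n$, and for those $|b_n^c|\le C(1+Y)n/\sigma$. This proves (a)–(c) for the first bound in the definition of $Z$.

In (6), the curve $\Phi_kv_i$ has speed at most $|b-b^c_{T_{k-1}}|$. Hence $\bar v_i-v_i(T_k)$ is the sum of a term bounded by $CT_k^{0.35}|b-b^c_{T_{k-1}}|$ and a centered Gaussian vector with covariance at most $C\sigma^2T_k^{-0.35}\mathbf I$. Also,
$$\sum_is_i|Q^\top r_i-R^\top r_i|^2\ge4\lambda_1\sin^2(d(Q,R)/2),$$
so minimality in (6) gives $d(R_k^c,R(T_k))\le C\max_i|\bar v_i-v_i(T_k)|$.

Finally, $\sigma N_k(n)/(n-T_k)$ is centered Gaussian with covariance at most $C\sigma^2n^{-0.35}\mathbf I$. The probability that any of these Gaussian terms, normalized as in the lemma, exceeds $z$ is at most $C\sum_n\exp(-cz^2n^{0.01}/\sigma^2)$. This proves (a)–(c) for the other two bounds. ∎

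## Appendix D: Proof of Lemma 4

Put $E=\bar R_kR^\top$. Then $\dot E=[\bar R_k(b-p_k)]_\times E$, so $d(E,\mathbf I)\le\delta_k$ throughout the window. Below, $L^2$ norms are taken over $[T_k,t]$.

For a vector $u$, let $x=G_k^tu$, and let $x^0$ be the mean-zero primitive of $Ru$. The curve
$$E(s)x^0(s)-\int_{T_k}^s\dot Ex^0$$
has derivative $\dot x$, and its $L^2$ distance from $x^0$ is at most $2\delta_k\|x^0\|_{L^2}$. Subtracting the mean minimizes the $H$-weighted $L^2$ norm, so the upper bound in (11) follows. Exchanging $x$ and $x^0$ and replacing $E$ by $E^\top$ gives the lower bound.

Define the linear map $f(A)=\sum_is_i\,r_i\times Ar_i$. It satisfies $f(\mathbf I)=0$ and $f([x]_\times)=Hx$, and $dz_k=f(E)\,ds+\sigma\,dN_k$. Now let $x=G_k^t(b-p_k)$, so that $\dot E=[\dot x]_\times E$. Integration by parts gives a constant matrix $E_*$ with
$$E(s)=E_*+[x(s)]_\times+\Xi(s),\qquad \Xi(s)=[x(s)]_\times(E(s)-\mathbf I)-\int_{T_k}^s[x]_\times\dot E.$$
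Set $a=H^{-1}f(E_*)$ and $\chi=H^{-1}f(\Xi)$. Then (12) holds, and
$$|\chi(s)|\le C\Big(\delta_k|x(s)|+|b-p_k|\int_{T_k}^t|x|\Big).$$
The Cauchy–Schwarz inequality gives the integral bound on $\chi$, and $\sup|x|\le\delta_k$ gives the uniform bound. Finally, write $E(t)=\exp[\eta]_\times$ with $|\eta|\le\delta_k$. Then $|f(E(t))-H\eta|\le C\delta_k^2$, which proves the last claim. ∎

## References

[1] H. A. Hashim, L. J. Brown, and K. McIsaac, "Guaranteed performance of nonlinear attitude filters on the special orthogonal group SO(3)," *IEEE Access*, vol. 7, pp. 3731–3745, 2019.

[2] H. A. Hashim, "Systematic convergence of nonlinear stochastic estimators on the special orthogonal group SO(3)," arXiv:2003.07401, 2020.

[3] F. L. Markley, "Attitude determination using vector observations and the singular value decomposition," *J. Astronaut. Sci.*, vol. 36, 1988.

[4] E. J. Lefferts, F. L. Markley, and M. D. Shuster, "Kalman filtering for spacecraft attitude estimation," *J. Guid. Control Dyn.*, vol. 5, 1982.

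[5] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] S. Berkane, A. Abdessameud, and A. Tayebi, "Hybrid attitude and gyro-bias observer design on SO(3)," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] P. Martin and I. Sarras, "Global exponential attitude and gyro bias estimation from vector measurements," in *Geometric Science of Information*, 2017, pp. 345–351.

[8] A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane, and T. Hamel, "Scalar-measurement attitude estimation on SO(3) with bias compensation," arXiv:2603.02478, 2026.

[9] S. Bonnabel and A. Barrau, "An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701, 2015.

[10] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

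[11] J. Baranowski, "Uniform high-probability ISS tubes for sampled-data state estimation," arXiv:2607.07892, 2026.

[12] T. A. Johansen and T. I. Fossen, "The eXogenous Kalman filter (XKF)," *Int. J. Control*, vol. 90, 2017.

[13] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[14] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

[15] J. Whitehouse, Z. S. Wu, and A. Ramdas, "Time-uniform self-normalized concentration for vector-valued processes," arXiv:2310.09100, 2023.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[17] J. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," arXiv:2402.08794, 2024.

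[18] J. Zeng, C. H. Yang, A. S. Dzurak, and E. Barnes, "Geometric formalism for constructing arbitrary single-qubit dynamically corrected gates," arXiv:1811.04864, 2018.

[19] K. R. Brown, A. W. Harrow, and I. L. Chuang, "Arbitrarily accurate composite pulse sequences," *Phys. Rev. A*, vol. 70, 2004.

[20] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[21] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
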